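# Local Extension of Lipschitz Functions with Applications to Reconstruction and Data Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real-valued function that is Lipschitz on part of a metric space extends to a Lipschitz function on the whole space. We show that extension can be made local. Suppose that each point of a finite metric space reads at most $q$ positions of a common input and then outputs a number or abstains, and that on every input the numbers form a partial Lipschitz function. Then the missing values can be supplied, with the same Lipschitz constant, by reading at most $q^4$ positions per point.

We apply this theorem to the local Lipschitz filters of Jha and Raskhodnikova. On every finite metric space, hub labels of size $h$ and stretch $c$ give a deterministic filter with $h^4$ lookups and $c$-Lipschitz output. Conversely, every filter with $c$-Lipschitz output, even an adaptive and randomized one, gives hub labels of stretch arbitrarily close to $c+1$. Their size exceeds the number of lookups by logarithmic factors in the size and aspect ratio of the space. For $c=1$, the additive loss in stretch is necessary.

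For every fixed $d$ and $\eta>0$, we give filters on $\{1,\dots,n\}^d$ that make $\mathrm{polylog}\,n$ lookups and change, in expectation, at most $1+\eta$ times the minimum number of values. They apply to the Lipschitz property with range $\mathbb R$ and to monotonicity with range $[0,1]$. For monotonicity, the factor achieved by Saks and Seshadhri was $2^{O(d^2)}$.

Finally, consider differentially private mechanisms for black-box functions that work for every privacy parameter. We show that filter mechanisms match them, up to a constant factor in the error and a polynomial in the number of lookups and the logarithm of the domain size. All our bounds count lookups, not running time.

## 1 Introduction

Let $(D,d_D)$ be a finite metric space. A function $f:D\to\mathbb R$ is *$c$-Lipschitz* if $f(x)-f(y)\le c\cdot d_D(x,y)$ for all $x,y\in D$, and *Lipschitz* if this holds with $c=1$. A *local filter* has oracle access to an arbitrary $f$ and answers each query $x$ with a value $g(x)$ after a few *lookups* of $f$. The function $g$ must be Lipschitz, and must equal $f$ whenever $f$ is Lipschitz. Jha and Raskhodnikova [16] introduced Lipschitz filters so that a curator could run an untrusted program on a database without violating differential privacy.

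A filter has two tasks: it must decide which values to discard, and it must replace them. The first is often easy. If every two points share a landmark on a shortest path between them, a point can keep its value whenever that value is consistent with its own landmarks. The second task appears to be global. McShane's extension [19] takes a maximum over all retained values. Replacing values one at a time is no better in general, since each replacement constrains later ones and creates long chains of dependencies.

We show that, on every domain, the second task costs only polynomially more lookups than the first.

**Previous work on local reconstruction.** Write $[n]=\{1,\dots,n\}$. Saks and Seshadhri [23] gave a local monotonicity filter for the hypergrid $[n]^d$ with $(\log n)^{O(d)}$ lookups. Its *blow-up*, the ratio of the number of changed values to the minimum necessary, is $2^{O(d^2)}$. The Lipschitz filter of [16] makes $O((\log n+1)^d)$ lookups and has no blow-up guarantee. It is built from a *lookup graph*, a system of landmarks in which every landmark of a landmark of $x$ is itself a landmark of $x$.

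Lower bounds for nonadaptive filters were derived from transitive-closure spanners in [6, 16]. Awasthi et al. [5] and Lange et al. [17] proved that adaptive filters also need a number of lookups exponential in $d$. For functions with range $[0,r]$, the latter paper achieves blow-up 2 with $d^{O(r)}\,\mathrm{polylog}\,n$ lookups. Its local extension step uses the bounded range to confine interactions to distance $r$. Linder et al. [18] give further filters for bounded ranges, along with private mechanisms that do not use filters.

### 1.1 Our Results and Techniques

To cover monotonicity as well, we allow *directed distances*. These are functions $d_D:D\times D\to[0,\infty]$ that vanish on the diagonal and satisfy the triangle inequality. On a poset, set $d_D(x,y)=0$ if $x\preceq y$ and $d_D(x,y)=\infty$ otherwise. Then Lipschitz means monotone.

**Local extension.** Our main theorem, proved in Section 3, concerns decision trees. The trees read a string $\omega\in\Sigma^I$, where $I$ is finite and the alphabet $\Sigma$ is arbitrary.

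**Theorem 1.1 (Local extension).** *Let $d_D$ be a directed distance on a finite set $D$. For each $x\in D$, let $T_x$ be a decision tree of depth at most $q$ with outputs in $\mathbb R\cup\{\bot\}$. Assume that all distances are finite, or that all real outputs lie in $[0,1]$. Suppose that, for every $\omega$, the map $x\mapsto T_x(\omega)$ is Lipschitz on the set where it is not $\bot$. Then there are decision trees $G_x$ of depth at most $q^4$, with outputs in $\mathbb R$ (respectively, $[0,1]$), such that for every $\omega$:*

1. *the map $x\mapsto G_x(\omega)$ is Lipschitz on $D$;*
2. *$G_x(\omega)=T_x(\omega)$ whenever $T_x(\omega)\ne\bot$.*

Call an algorithm a *local checker* if it accepts or rejects each value $f(x)$ so that the accepted values are consistent with each other (see Definition 2.2). We say that a filter or checker has *stretch* $c$ if its output is only required to be $c$-Lipschitz.

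**Corollary 1.2.** *A local checker with $q$ lookups gives a local filter with $q^4$ lookups and the same stretch and error probability. The filter keeps every accepted value.*

The Blum–Impagliazzo argument [7] converts short certificates into a shallow decision tree. It can handle one missing value, but the trees it produces for different points need not be consistent. We therefore define a single global extension, using *fractional* refutations of the leaves of the trees $T_x$. Linear programming duality gives short certificates for each of its values, and the argument of [7] then applies. Fractional certificates [2] and heavy queries [15] are related earlier ideas.

**Filters for arbitrary metric spaces.** The following notion goes back to the 2-hop labels of Cohen et al. [9].

**Definition 1.1.** *A* hub labeling of stretch $c$ *assigns a set $L(x)\subseteq D$ to each $x$ so that, for all $x,y$, some $z\in L(x)\cap L(y)$ satisfies $d_D(x,z)+d_D(z,y)\le c\cdot d_D(x,y)$. Let $h_c(D)$ be the least possible value of $\max_x|L(x)|$.*

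Let $q_c(D)$ be the least lookup complexity of a filter of stretch $c$, where the filter may be adaptive and randomized.

**Theorem 1.3.** *Let $D$ be a metric space with $N\ge2$ points, minimum distance 1 and diameter $\Lambda$. For all $c\ge1$ and $\eta\in(0,1]$,*
$$\Omega\!\left(\frac{\eta\cdot h_{(1+\eta)c+1}(D)}{\log N\cdot\log 2\Lambda}\right)\le q_c(D)\le h_c(D)^4 .$$
*The upper bound is achieved by a deterministic filter. Nonadaptive filters of stretch $c$ need $\Omega(h_c(D)/\log N)$ lookups.*

The last statement generalizes the spanner lower bound of [16], and the upper bound is a converse to it. Lookup graphs cannot give such a converse (see Remark 4.1).

The next theorem shows that the loss of 1 in stretch is unavoidable. It also separates adaptive from nonadaptive filters exponentially.

**Theorem 1.4.** *For infinitely many $N$, there is an $N$-point metric space with a deterministic filter of stretch 1 and $O(\log^2N)$ lookups, in which $h_c=\Omega(N)$ for all $c<2$. In particular, its nonadaptive filters of stretch below 2 need $\Omega(N/\log N)$ lookups.*

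Theorem 1.3 has the following consequences. The hypergrid carries the $\ell_1$ distance, and $n\ge2$ throughout.

**Corollary 1.5.**

1. *For $c\ge2$, we have $2^{\Omega(d/c)}/\mathrm{poly}(d)\le q_c([n]^d)\le 2^{O(d/c)}\,\mathrm{poly}(d,\log n)$.*
2. *Every $N$-point metric space has $q_{2k-1}=O((kN^{1/k}\log N)^4)$ for all integers $k\ge1$.*
3. *Every connected weighted $N$-vertex graph excluding a fixed minor has $q_{1+\eta}=O(\eta^{-4}\log^8N)$ for all $\eta\in(0,1]$.*

These three results are proved in Section 4.

**Filters with nearly optimal blow-up.** Let $Dist(f,g)$ be the number of points where $f$ and $g$ differ. Let $Dist(f,\mathcal P)$ be its minimum over all $g$ with property $\mathcal P$.

**Theorem 1.6.** *Let $\mathcal P$ be the Lipschitz property of functions $[n]^d\to\mathbb R$, or monotonicity of functions $[n]^d\to[0,1]$. For every $\eta\in(0,1/2]$, there is a local filter for $\mathcal P$ with $(d\log n/\eta)^{O(d/\eta^2)}$ lookups. Its output $g$ always satisfies $\mathcal P$, and*
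$$\mathbb E[Dist(f,g)]\le(1+\eta)\,Dist(f,\mathcal P).$$

The proof, in Section 5, constructs only a checker. The checker discards a nearly minimum set of points that meets a sparse random sample of the violated pairs, and then enlarges this set slightly to meet all of them.

The filters of [16, 23] are also efficient in running time. We make no such claim for filters obtained from Theorem 1.1.

### 1.2 Applications

**Tolerant testing.** The checker behind Theorem 1.6 also estimates distances.

**Corollary 1.7.** *Let $\eta\in(0,1/2]$. The relative distance of $f:[n]^d\to\mathbb R$ to the Lipschitz property, or to monotonicity, can be estimated within $\pm\eta$, with probability $2/3$, using $(d\log n/\eta)^{O(d/\eta^2)}$ queries.*

For monotonicity and $d=1$, polylogarithmic estimation is due to Saks and Seshadhri [24], with better dependence on $\eta$. For $d\ge2$ and unrestricted range, the earlier polylogarithmic estimators known to us lose a multiplicative factor that grows with $d$ [4, 11].

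**Data privacy.** The *filter mechanism* of [16] adds Laplace noise to the output of a filter. In Section 6 we prove a converse: any family of black-box mechanisms with error $c/\epsilon$ for all $\epsilon\in(0,1]$ yields a filter of stretch $16c+1$.

## 2 Preliminaries

The first definition follows [6, 16], with stretch added.

**Definition 2.1 (Local filter).** *A* local filter of stretch $c$ *receives a query $x$, a random seed and oracle access to $f$. It deterministically computes a value $g(x)$. For every $f$ and every seed, $g$ is $c$-Lipschitz. If $f$ is Lipschitz, then $g=f$ with probability at least $2/3$ over the seed.*

The *lookup complexity* is the maximum number of lookups per query. A filter is *nonadaptive* if the points it looks up depend only on $x$ and the seed.

**Definition 2.2 (Local checker).** *A* local checker of stretch $c$ *receives the same inputs, looks up $f(x)$ and possibly other values, and accepts or rejects $x$. For every $f$ and every seed, $f$ is $c$-Lipschitz on the accepted points. If $f$ is Lipschitz, then with probability at least $2/3$ all points are accepted.*

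A filter gives a checker that accepts when $g(x)=f(x)$. Thus Corollary 1.2 makes the two notions polynomially equivalent.

Suppose that $g$ is Lipschitz on a subset $U$ of a metric space. To *clip* $f(x)$ against $U$ is to set $g(x)$ to the number closest to $f(x)$ in the interval
$$\Big[\max_{z\in U}\big(g(z)-d_D(x,z)\big),\ \min_{z\in U}\big(g(z)+d_D(x,z)\big)\Big].$$
The interval is nonempty by the triangle inequality, and $g$ remains Lipschitz on $U\cup\{x\}$.

We use the following form of the Chernoff bound. If $X$ is a sum of independent indicators and $t\ge6\,\mathbb E[X]$, then $\Pr[X\ge t]\le2^{-t}$.

## 3 Local Extension

In this section we prove Theorem 1.1. We may assume $q\ge1$, since for $q=0$ the statement is ordinary Lipschitz extension.

### 3.1 The extension and its evaluation

A *leaf* $a=(x_a,\sigma_a,v_a)$ records an execution of $T_{x_a}$, on some string, that ends with a real output $v_a$. Here $\sigma_a$ is the partial string that was read. Its domain $P_a$ has size at most $q$.

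Two leaves *clash* if they assign different symbols to some position. If $a$ and $b$ do not clash, then one string produces both executions, so
$$v_a-v_b\le d_D(x_a,x_b).\tag{1}$$

For a partial string $\beta$, let $R_\beta(a)$ be the set of positions in $P_a$ where $\beta$ is defined and differs from $\sigma_a$. A *weighting* is a vector $\alpha\in\mathbb R_{\ge0}^I$ of total weight at most $q$. It *refutes* $a$ under $\beta$ if $\sum_{i\in R_\beta(a)}\alpha_i\ge1$.

**Definition 3.1.** *For a partial string $\beta$ and a point $x\in D$, let*
$$g_\beta(x)=\min_{\alpha}\ \sup\{v_a-d_D(x_a,x):\ \alpha\text{ does not refute }a\text{ under }\beta\}\in[-\infty,\infty].$$

The minimum over weightings is attained, because the supremum depends only on which subsets of $I$ have weight at least 1. Defining more positions of $\beta$ can only decrease $g_\beta(x)$.

**Claim 3.1.** *For every $\omega\in\Sigma^I$, we have $g_\omega(x)\le g_\omega(y)+d_D(x,y)$ whenever $d_D(x,y)<\infty$. Moreover, $g_\omega(x)=T_x(\omega)$ whenever $T_x(\omega)\neq\bot$.*

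*Proof.* By the triangle inequality, each function $x\mapsto v_a-d_D(x_a,x)$ satisfies the first statement. Suprema and minima over index sets that do not depend on $x$ preserve it.

For the second statement, let $b$ be the leaf reached by $T_x$ on $\omega$. Since $R_\omega(b)=\emptyset$, no weighting refutes $b$, so $g_\omega(x)\ge v_b$. The indicator vector of $P_b$ is a weighting, and it refutes every leaf that clashes with $b$. By (1), every other leaf $a$ has $v_a-d_D(x_a,x)\le v_b$. Hence $g_\omega(x)\le v_b$. ∎

It remains to evaluate $g_\omega(x)$ with few lookups. We use two lemmas, proved in Section 3.2.

**Lemma 3.2.** *For all $x$ and $\omega$, there is a set $U\subseteq I$ of size at most $q^2$ such that $g_{\omega|_U}(x)=g_\omega(x)$.*

**Lemma 3.3.** *For all $x$ and every partial string $\beta$, there is a set $H(x,\beta)\subseteq I$ of size at most $q^2$ with the following property. If $\beta$ and $\beta'$ are restrictions of the same string and $g_{\beta'}(x)<g_\beta(x)$, then some position of $H(x,\beta)$ is defined in $\beta'$ but not in $\beta$.*

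*Proof of Theorem 1.1.* Consider the following algorithm.

> EXTEND$(\omega,x)$
> 1. Let $\beta$ be the empty partial string.
> 2. Repeat $q^2$ times: look up $\omega$ on $H(x,\beta)$ and add the answers to $\beta$.
> 3. Return $g_\beta(x)$.

It makes at most $q^4$ lookups. During the run, $g_\beta(x)$ never increases and is always at least $g_\omega(x)$.

Let $U$ be the set from Lemma 3.2. Suppose that $g_\beta(x)>g_\omega(x)$ at the start of a round. Lemma 3.3 with $\beta'=\omega|_U$ shows that this round reads a new position of $U$. Therefore, either equality holds at the start of some round, or all of $U$ has been read by the end. In both cases the algorithm returns $g_\omega(x)$.

By Claim 3.1, only infinite values need further attention. If all distances are finite, then $g_\omega$ is either finite everywhere or infinite everywhere. In the latter case every $T_x$ outputs $\bot$, and every $G_x$ outputs 0. If instead the real outputs lie in $[0,1]$, then $G_x$ truncates $g_\omega(x)$ to $[0,1]$. Truncation preserves both conclusions of Claim 3.1. ∎

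*Proof of Corollary 1.2.* Fix the seed, and regard $f$ as a string indexed by $D$. Let $T_x$ output $f(x)$ if the checker accepts $x$, and $\bot$ otherwise. Apply Theorem 1.1 with the distance $c\cdot d_D$. ∎

*Remark 3.1.* The exponent in Theorem 1.1 cannot be less than 2. Let $\omega$ be a Boolean $q\times q$ matrix, and build a poset around a point $z$ that always abstains. Below $z$, place one point per row; it outputs 1 if that row is all ones. Above $z$, place one point for each choice of an entry from every row; it outputs 0 if those entries are all zeros. Otherwise these points abstain. Then $G_z$ must compute an OR of $q$ ANDs of $q$ bits each, which requires depth $q^2$.

### 3.2 Short certificates from duality

Fix $x$, and let $\mathcal A_s=\{a: v_a-d_D(x_a,x)>s\}$. Then $g_\beta(x)\le s$ if and only if some weighting refutes all of $\mathcal A_s$ under $\beta$.

*Proof of Lemma 3.2.* Let $t=g_\omega(x)$, and consider the linear program
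$$\text{minimize }\sum_i\alpha_i\quad\text{subject to}\quad\alpha\ge0,\qquad\sum_{i\in R_\omega(a)}\alpha_i\ge1\ \text{ for all }a\in\mathcal A_t.$$
It has finitely many distinct constraints, and its value is at most $q$. Keep one leaf for each distinct constraint. Let $\alpha$ and $(y_a)$ be optimal primal and dual solutions, so that $\sum_ay_a\le q$. Let $U$ be the support of $\alpha$.

By complementary slackness, $\sum_{a:\,i\in R_\omega(a)}y_a=1$ for each $i\in U$. Summing over $U$ gives
$$|U|\le\sum_ay_a\,|R_\omega(a)|\le q^2.$$
The weighting $\alpha$ still refutes all of $\mathcal A_t$ under $\omega|_U$, so $g_{\omega|_U}(x)\le t$. The reverse inequality holds for every restriction of $\omega$. ∎

*Proof of Lemma 3.3.* Let $t=g_\beta(x)$. If $t=-\infty$, there is nothing to prove. Call the pair $(P_a,R_\beta(a))$ the *type* of $a$. There are finitely many types, and $\mathcal A_s$ shrinks as $s$ grows. So there is a real $s_0<t$ such that the same set of types occurs in $\mathcal A_s$ for all $s\in[s_0,t)$.

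No weighting refutes all of $\mathcal A_{s_0}$. By the minimax theorem, there is a distribution on its types $(P,R)$ under which every weighting gives $R$ expected weight less than 1. Putting all the weight on a single position shows that
$$\Pr[i\in R]<1/q\quad\text{for all }i\in I.\tag{2}$$
Define $H(x,\beta)=\{i:\Pr[i\in P]\ge1/q\}$. Since $|P|\le q$, this set has at most $q^2$ elements.

Now let $\beta$ and $\beta'$ be restrictions of the same string, and suppose that every position of $H(x,\beta)$ defined in $\beta'$ is also defined in $\beta$. Fix $s\in[s_0,t)$. Draw a random type, and take a leaf $a\in\mathcal A_s$ of that type. We claim that $\Pr[i\in R_{\beta'}(a)]<1/q$ for every $i$.

- If $i\in H(x,\beta)$, then $i\in R_{\beta'}(a)$ implies $i\in R_\beta(a)$, and (2) applies.
- If $i\notin H(x,\beta)$, the claim follows from $R_{\beta'}(a)\subseteq P_a$.

Thus every weighting gives $R_{\beta'}(a)$ expected weight less than 1, and so fails to refute some leaf of $\mathcal A_s$ under $\beta'$. It follows that $g_{\beta'}(x)>s$ for all $s\in[s_0,t)$. Hence $g_{\beta'}(x)\ge t$. ∎

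## 4 Local Reconstruction on Arbitrary Metric Spaces

### 4.1 Filters from hub labelings

*Proof of the upper bound in Theorem 1.3.* Let $L$ be a hub labeling of stretch $c$. Taking $y=x$ in Definition 1.1 shows that $x\in L(x)$. Accept $x$ if $|f(x)-f(z)|\le d_D(x,z)$ for all $z\in L(x)$.

A Lipschitz function is accepted everywhere. If $x$ and $y$ are both accepted and $z$ is their hub, then
$$|f(x)-f(y)|\le d_D(x,z)+d_D(z,y)\le c\cdot d_D(x,y).$$
So this is a deterministic checker of stretch $c$, and Corollary 1.2 applies. ∎

*Remark 4.1.* Lookup graphs can be exponentially larger than hub labelings. Take a graph with chromatic number at least $k$, girth greater than $2k$ and maximum degree $O(k\log k)$ [8]. Add an apex adjacent to all its vertices. Closed neighborhoods, with the apex labeled by itself alone, give $h_1=O(k\log k)$.

A lookup graph is transitive and acyclic, and contains an orientation of every edge. Number each original vertex with the least nonnegative integer missing from its out-neighbors along original edges. This is a proper coloring, so some vertex gets the number $k-1$. At least $2^{k-1}$ paths with decreasing numbers start there, and by the girth bound their endpoints are distinct. Hence that vertex has outdegree at least $2^{k-1}-1$.

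### 4.2 Lower bounds on local filters

We need two lemmas. The first is a hybrid argument in the style of the classical adversary method [1].

**Lemma 4.1.** *Let $A$ be a randomized oracle algorithm, let $x,y\in D$, and let $f^+,f^-$ be functions that agree outside a set $Z$. Let $w^+(z)$ and $w^-(z)$ be the probabilities that $A(f^+,x)$ and $A(f^-,y)$ look up $z$. Then there is a function $F$ such that, when all runs use the same seed,*
$$\Pr[A(F,x)\ne A(f^+,x)]+\Pr[A(F,y)\ne A(f^-,y)]\le\sum_{z\in Z}\min\{w^+(z),w^-(z)\}.$$

We call the right-hand side the *overlap* of the two runs.

*Proof.* Set $F(z)=f^+(z)$ if $w^+(z)\ge w^-(z)$, and $F(z)=f^-(z)$ otherwise. A run is affected only if it looks up a point where $F$ differs from its oracle. Each $z\in Z$ can affect only one of the two runs, and that run looks it up with probability $\min\{w^+(z),w^-(z)\}$. Apply the union bound. ∎

**Lemma 4.2.** *Suppose that each $x$ has a function $W_x:D\to\mathbb R_{\ge0}$ with sum at most $W$. Suppose also that for all $x\ne y$, the sum of $\min\{W_x(z),W_y(z)\}$ over the points $z$ with $d_D(x,z)+d_D(z,y)\le c\cdot d_D(x,y)$ is at least $m>0$. Then $h_c(D)=O((W/m)\log N)$.*

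*Proof.* We use correlated sampling. Let $K=3\ln(2N)/m$, choose independent uniform $u_z\in[0,1]$, and set $L(x)=\{x\}\cup\{z:u_z\le KW_x(z)\}$. A given pair lacks a hub with probability at most $e^{-Km}=(2N)^{-3}$. A given label has more than $6KW+1$ elements with probability at most $2^{-6KW}$. Since $W\ge m$, this is also at most $(2N)^{-3}$. A union bound completes the proof. ∎

*Proof of the lower bounds in Theorem 1.3.* Fix a filter of stretch $c$ with $q$ lookups. Suppose that $f^+$ and $f^-$ are Lipschitz and $f^+(x)-f^-(y)>c\cdot d_D(x,y)$. With probability at least $1/3$, the filter preserves both functions. On the function $F$ of Lemma 4.1, its output is always $c$-Lipschitz. Hence the overlap of the runs on $(f^+,x)$ and $(f^-,y)$ is at least $1/3$.

*Adaptive filters.* As in [17], we use opposite cones. Let $r_j=\frac c2(1+\eta)^j$ and
$$f_{x,j}(z)=\max\{0,\ r_j-d_D(x,z)\}$$
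for $1\le j\le J$, where $J=\lfloor\log_{1+\eta}\Lambda\rfloor+1$. Let $W_x(z)$ be the sum, over the $2J$ oracles $\pm f_{x,j}$, of the probability that the filter looks up $z$ on query $x$. Then $W_x$ has sum at most $2qJ$.

Given $x\ne y$, choose $j$ with $c\cdot d_D(x,y)<2r_j\le(1+\eta)c\cdot d_D(x,y)$. Take $f^+=f_{x,j}$ and $f^-=-f_{y,j}$. These functions differ only at points $z$ within distance $r_j$ of $x$ or of $y$. Every such point satisfies
$$d_D(x,z)+d_D(z,y)\le2r_j+d_D(x,y)\le\big((1+\eta)c+1\big)\,d_D(x,y).$$
Apply Lemma 4.2 with $m=1/3$.

*Nonadaptive filters.* Let $W_x(z)$ be the probability that $z$ is looked up on query $x$. It does not depend on the oracle. Given $x\neq y$, let $Z=\{z:d_D(x,z)+d_D(z,y)\le c\cdot d_D(x,y)\}$. Choose $s>c\cdot d_D(x,y)$ such that $s\le d_D(x,z)+d_D(z,y)$ for all $z\notin Z$. The functions
$$f^-(z)=d_D(y,z),\qquad f^+(z)=\max\{d_D(y,z),\ s-d_D(x,z)\}$$
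are Lipschitz and agree outside $Z$. Also, $f^+(x)-f^-(y)=s$. Apply Lemma 4.2 with $W=q$ and $m=1/3$. ∎

### 4.3 The power of adaptivity

*Proof of Theorem 1.4.* Let $n$ be large, and let $A$ be a set of size $w=2\lceil2\ln^2n\rceil$. Choose an indexed family $\mathcal F$ of $n$ independent random subsets of $A$, including each element with probability $p=1/\ln n$.

A member of $\mathcal F$ lies in a fixed set of size $w/2$ with probability $(1-p)^{w/2}\le n^{-2}$. So, except with probability $2^wn^{-w}=o(1)$, every such set contains fewer than $w$ members. Two members are disjoint with probability $(1-p^2)^w\ge e^{-5}$. Hence, with probability bounded away from zero, $\Omega(n^2)$ pairs are disjoint. Fix a family with both properties.

Let $D=A\cup\mathcal F$. Distinct points on the same side are at distance 2. For $z\in A$ and $x\in\mathcal F$, the distance is 1 if $z\in x$, and 3 otherwise. This is a metric.

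If $x,y\in\mathcal F$ are disjoint, every other point $z$ has $d_D(x,z)+d_D(z,y)\ge4$. A hub labeling of stretch below 2 must therefore have $x\in L(y)$ or $y\in L(x)$. Thus some label has size $\Omega(n)$.

The filter works as follows.

> HALVES-FILTER$(f,x)$
> 1. Define $g$ on $A$ in a fixed order, clipping each value against the previous ones.
> 2. Sort $A$ by $g$, breaking ties in a fixed way, and split it into a lower and an upper half.
> 3. Let $U$ consist of $A$ and all members of $\mathcal F$ contained in one half. Extend $g$ to $U$ as in Step 1.
> 4. If $x\notin U$, clip $f(x)$ against $U$. Return $g(x)$.

It makes at most $3w+1$ lookups and preserves Lipschitz functions. Steps 1–3 do not depend on $x$, so no pair with a point in $U$ is violated.

Now let $x,y\notin U$. Then $x$ contains some $z$ in the lower half, and $y$ contains some $z'$ in the upper half. Hence
$$g(x)\le g(z)+1\le g(z')+1\le g(y)+2,$$
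and $g$ is Lipschitz. The bound for nonadaptive filters follows from Theorem 1.3. ∎

### 4.4 Specific spaces

*Proof of Corollary 1.5.* *Part 1, upper bound.* Let $a=(c-1)/8$. For each power of two $\ell$ with $1\le\ell\le2dn$, consider the distribution on $\mathbb Z^d$ proportional to $\exp(-d\|z-x\|_1/(a\ell))$. Its expected distance from $x$ is $d/\sinh(d/(a\ell))\le a\ell$. Let $p_{x,\ell}$ be its image under coordinatewise truncation to $[n]^d$. By Markov's inequality, at least half of $p_{x,\ell}$ lies within distance $2a\ell$ of $x$.

If $\ell/2<\|x-y\|_1\le\ell$, every such point is a hub of stretch $8a+1=c$ for $x$ and $y$. Moreover, $p_{y,\ell}\ge e^{-d/a}p_{x,\ell}$ pointwise. Apply Lemma 4.2 with $W_x=\sum_\ell p_{x,\ell}$ and $m=e^{-d/a}/2$, and then Theorem 1.3.

*Part 1, lower bound.* Composing the oracle with truncation to $[2]^d$ turns a filter for $[n]^d$ into a filter for the hypercube. By Theorem 1.3 with $\eta=1$, it suffices to show that $h_s([2]^d)\ge e^{d/(64s)}/2$ for all $s\ge1$. The argument resembles the lower bound for locality-sensitive hashing in [20].

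Choose $x$ uniformly, and obtain $y$ by flipping each coordinate with probability $p=1/(8s)$. With probability at least $1/2$, we have $\|x-y\|_1\le d/(4s)$. In that case, both points lie in
$$A_z=\{u:z\in L(u),\ \|u-z\|_1\le d/4\}$$
for some $z$. By Hoeffding's inequality, $A_z$ has density $\mu_z\le e^{-d/8}$. The small-set expansion theorem [22, Section 9.5] gives $\Pr[x,y\in A_z]\le\mu_z^{1/(1-p)}\le\mu_ze^{-pd/8}$. Since $\sum_z\mu_z\le\max_u|L(u)|$, the bound follows.

*Part 2.* The bunches and pivots of Thorup and Zwick [26] form a hub labeling of stretch $2k-1$ with labels of size $O(kN^{1/k}\log N)$.

*Part 3.* Abraham and Gavoille [3] construct a family of paths and assign each vertex $O(\eta^{-1}\log N)$ portals on these paths. Any two vertices have portals on a common path such that the route through these portals, along the path, has stretch at most $1+\eta$. Build a balanced search tree on each path, and label each vertex with itself, its portals and their ancestors. The lowest common ancestor of two portals lies between them on the path. Hence $h_{1+\eta}=O(\eta^{-1}\log^2N)$. ∎

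## 5 Hypergrid: Filters with Nearly Optimal Blow-up

In this section we prove Theorem 1.6 and Corollary 1.7. Let $N=n^d$ and $\mathrm{OPT}=Dist(f,\mathcal P)$. It suffices to obtain blow-up $1+O(\eta)$ for sufficiently small $\eta$. We may assume $\eta\ge1/N$, since otherwise the filter can read all of $f$.

Let $\mathrm{box}(x,y)$ be the smallest axis-parallel box containing $x$ and $y$, and let $b(x,y)$ be its number of points. For every $x$,
$$\sum_y\frac1{b(x,y)}\le\Gamma:=(1+2\ln n)^d.\tag{3}$$

Write $x\Rightarrow y$ if the pair is *violated*, that is, if $f(x)-f(y)>d_D(x,y)$. This relation is transitive by the triangle inequality. For both properties, if $x\Rightarrow y$ and $z\in\mathrm{box}(x,y)$, then $d_D(x,y)=d_D(x,z)+d_D(z,y)$. Consequently,
$$x\Rightarrow z\quad\text{or}\quad z\Rightarrow y.\tag{4}$$

For $E\subseteq[n]^d$, let $\lambda(E)$ be the sum of $1/b(x,y)$ over all pairs $x\Rightarrow y$ with $x,y\notin E$. Set
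$$\theta=(\eta/d)^d,\qquad K=4\ln N/\theta.$$
The following two lemmas are proved in Sections 5.1 and 5.2.

**Lemma 5.1.** *There is an algorithm that, for each $f$ and each seed, defines a set $E\subseteq[n]^d$ and decides membership in it with $(d\log n/\eta)^{O(d/\eta^2)}$ lookups. If $\mathrm{OPT}=0$, then $E=\emptyset$. Otherwise, there is an event $\mathcal S$ of probability $1-O(N^{-2})$ such that*

1. *$\mathbb E[|E|\cdot\mathbf 1_{\mathcal S}]\le(1+\eta)\mathrm{OPT}$;*
2. *$\lambda(E)\le\eta\,\mathrm{OPT}/(2K)$ whenever $\mathcal S$ holds.*

**Lemma 5.2.** *For every $E\subseteq[n]^d$, the union of all boxes $B$ with $|B\setminus E|\le\theta|B|$ has at most $e^{4\eta}|E|$ points.*

*Proof of Theorem 1.6.* Independently of the seed of Lemma 5.1, choose independent uniform $u_z\in[0,1]$ for all points $z$. Define
$$L(x)=\{z:u_z\le K/b(x,z)\},\qquad S(B)=\{z\in B:u_z\le K/|B|\}.$$
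Then $x\in L(x)$, and $S(\mathrm{box}(x,y))\subseteq L(x)\cap L(y)$.

Let $\mathcal G$ be the event that $|L(x)|\le6K\Gamma$ for all $x$ and $S(B)\neq\emptyset$ for all boxes $B$. There are at most $N^2$ boxes, so (3) and the Chernoff bound give $\Pr[\mathcal G]=1-O(N^{-2})$. This event does not involve $f$. The checker draws its seed conditioned on $\mathcal G$.

> GRID-CHECKER$(f,x)$
> 1. For each $z\in L(x)$, look up $f(z)$ and decide whether $z\in E$.
> 2. If $S(\mathrm{box}(x,y))\subseteq E$ for some $y\in[n]^d$, reject.
> 3. If $x\Rightarrow z$ or $z\Rightarrow x$ for some $z\in L(x)\setminus E$, reject. Otherwise, accept.

Only Step 1 makes lookups, and it makes $(d\log n/\eta)^{O(d/\eta^2)}$ of them. If $f$ satisfies $\mathcal P$, then $E=\emptyset$ and every point is accepted.

Suppose that $x\Rightarrow y$ and that $x$ passes Step 2. Then there is some $z\in S(\mathrm{box}(x,y))\setminus E$. By (4), $x$ or $y$ is rejected. Thus, for every $f$ and every seed, the accepted points contain no violated pair.

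It remains to count rejections when $\mathrm{OPT}\ge1$. We first do so without conditioning on $\mathcal G$. Fix a seed of Lemma 5.1 for which $\mathcal S$ holds, and hence fix $E$.

- A box with $|B\setminus E|>\theta|B|$ has $S(B)\subseteq E$ with probability at most $e^{-K\theta}=N^{-4}$. So, except with probability $N^{-2}$, Lemma 5.2 shows that Step 2 rejects at most $e^{4\eta}|E|$ points.
- Step 2 rejects every $x\in E$, by taking $y=x$. Therefore, the expected number of points rejected in Step 3 is at most $2K\lambda(E)\le\eta\,\mathrm{OPT}$.

The exceptional events contribute $O(N^{-2})\cdot N=O(\eta)\cdot\mathrm{OPT}$ to the expectation. Conditioning on $\mathcal G$ multiplies the expectation by at most $1+O(N^{-2})$. So the checker rejects at most $(1+O(\eta))\mathrm{OPT}$ points in expectation. By Corollary 1.2, it gives a filter that changes only rejected values. ∎

*Proof of Corollary 1.7.* Use the checker with expected blow-up $1+\eta/2$. It always rejects at least $\mathrm{OPT}$ points, because the accepted values extend to a function with the property. Hence a uniform point, with a fresh seed, is rejected with probability between $\mathrm{OPT}/N$ and $(1+\eta/2)\mathrm{OPT}/N$. Estimate this probability within $\eta/2$ using $O(1/\eta^2)$ trials.

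For monotonicity, first apply a strictly increasing map $\mathbb R\to(0,1)$ to the values. This does not change the distance. ∎

### 5.1 Covering a sample of the violated pairs

Let $\mathcal B$ be the bipartite graph with vertices $x^+$ and $x^-$ for each point $x$, and an edge $\{x^+,y^-\}$ whenever $x\Rightarrow y$. This is Fulkerson's construction [12] for Dilworth's theorem.

**Claim 5.3.** *The graph $\mathcal B$ has a vertex cover of size $\mathrm{OPT}$.*

*Proof.* Let $A$ be the set on which $f$ agrees with a closest function in $\mathcal P$. Let $V$ be the set of $x$ such that $x\Rightarrow a$ for some $a\in A$. Then $V$ is disjoint from $A$. Take $x^+$ for all $x\in V$, and $x^-$ for all $x\notin A\cup V$. If $x\Rightarrow y$ and $x\notin V$, transitivity gives $y\notin A\cup V$. So every edge is covered. ∎

We use two known results.

**Fact 5.4 (Hopcroft and Karp [14]).** *Suppose that a matching has no augmenting path of length less than $2j-1$. After augmenting along a maximal vertex-disjoint family of augmenting paths of length $2j-1$, it has none of length at most $2j-1$.*

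**Fact 5.5 (Ghaffari [13]).** *For graphs with $M$ vertices and maximum degree $\Delta$, there is a randomized algorithm that answers membership queries using $\mathrm{poly}(\Delta)\log M$ adjacency-list probes each. With probability at least $1-1/M$ over a shared seed, its answers describe a maximal independent set.*

*Proof of Lemma 5.1.* Let $K'=12K\ln N/\eta$, $\Delta=12K'\Gamma$ and $k=\lceil1/\eta\rceil$.

*Sampling.* Select each ordered pair $(x,y)$ of distinct points independently with probability $1-e^{-K'/b(x,y)}$. By (3), except with probability $O(N^{-2})$, every point lies in at most $\Delta$ selected pairs. If this fails, set $E=\emptyset$. Otherwise, let $\mathcal B'$ be the subgraph of $\mathcal B$ formed by the selected pairs. An adjacency list of $\mathcal B'$ costs at most $\Delta+1$ lookups.

*A matching.* Starting from the empty matching in $\mathcal B'$, perform phases $j=1,\dots,k$ of Fact 5.4. We simulate them locally, following Nguyen and Onak [21].

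Phase $j$ applies Fact 5.5, with a fresh seed, to the following graph. Its vertices are the $(2N)^{2j}$ sequences of $2j$ vertices of $\mathcal B'$. Two sequences are adjacent if both are augmenting paths and they intersect. Sequences that are not augmenting paths are ignored.

This graph has degree $\Delta^{O(k)}$, and one of its adjacency lists can be found with $\Delta^{O(k)}$ queries to $\mathcal B'$ and the previous matching. Since $\Delta\ge\log N$, each phase multiplies the cost by $\Delta^{O(k)}$. Thus a query to the final matching $M$ costs $\Delta^{O(k^2)}$ lookups. All phases succeed with probability $1-O(N^{-2})$. In that case $M$ has no augmenting path of length at most $2k-1$, and $|M|\le\mathrm{OPT}$ by Claim 5.3.

*A vertex cover.* We use the layering argument of Faour and Kuhn [10]. Let $X$ be the set of all vertices $x^+$, and let $X_0\subseteq X$ be the unmatched ones. For $j=1,\dots,k$, let $Y_j$ be the set of neighbors of $X_{j-1}$ in $\mathcal B'$ that lie in no earlier $Y_i$. Every vertex of $Y_j$ is matched, because there is no short augmenting path. Let $X_j$ be the set of their partners. Then
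$$C_j=\big(X\setminus(X_0\cup\dots\cup X_{j-1})\big)\cup Y_1\cup\dots\cup Y_j$$
is a vertex cover of $\mathcal B'$ of size $|M|+|Y_j|$. Also, $\sum_j|Y_j|\le|M|$.

Choose $j\in[k]$ uniformly as part of the seed. Let $E$ be the set of points with a copy in $C_j$. Then $|E|\le2\,\mathrm{OPT}$, and the average of $|E|$ over $j$ is at most $(1+\eta)\mathrm{OPT}$.

Membership in $C_j$ is determined by the matching within radius $2k$. So it costs $\Delta^{O(k^2)}=(d\log n/\eta)^{O(d/\eta^2)}$ lookups. To define $E$ for unsuccessful seeds as well, answer "no" whenever the simulation exceeds this budget or breaks down. Also answer "no" whenever the point lies in no selected violated pair. These rules do not affect successful runs, and they give $E=\emptyset$ when $\mathrm{OPT}=0$.

*The remaining violations.* A fixed set $E'$ meets all selected violated pairs with probability $e^{-K'\lambda(E')}$. There are at most $N^{4\,\mathrm{OPT}}$ sets of size at most $2\,\mathrm{OPT}$. By the union bound, except with probability $N^{-2}$, every such set that meets all selected violated pairs has
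$$\lambda(E')\le\frac{6\,\mathrm{OPT}\ln N}{K'}=\frac{\eta\,\mathrm{OPT}}{2K}.$$

Let $\mathcal S$ be the event that this holds, the degree bound holds and all phases succeed. It is independent of $j$, and both conclusions follow. ∎

### 5.2 Boxes that are almost covered

Lemma 5.2 is a discrete form of Solyanik's estimate for the strong maximal function [25].

*Proof of Lemma 5.2.* Let $\gamma=\eta/d\le1/2$ and $E_0=E$. For $i\in[d]$, let $E_i$ be the union of all segments $J$ in direction $i$ with $|J\setminus E_{i-1}|\le\gamma|J|$. Single points count as segments, so $E_i\supseteq E_{i-1}$.

A minimal subfamily of these segments with the same union covers each point at most twice. Each segment satisfies $|J\setminus E_{i-1}|\le2\gamma|J\cap E_{i-1}|$. Hence $|E_i|\le(1+4\gamma)|E_{i-1}|$, and so $|E_d|\le e^{4\eta}|E|$.

We show by induction that if a box $B$ extends only in the first $i$ directions and $|B\setminus E|\le\gamma^i|B|$, then $B\subseteq E_i$. For $i=1$, this is the definition of $E_1$.

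For $i>1$, slice $B$ according to coordinate $i$. At most a $\gamma$ fraction of the slices have more than a $\gamma^{i-1}$ fraction of their points outside $E$. The other slices lie in $E_{i-1}$ by induction. So every line of $B$ in direction $i$ has at most a $\gamma$ fraction of its points outside $E_{i-1}$, and therefore lies in $E_i$. The case $i=d$ proves the lemma. ∎

## 6 Application to Data Privacy

Let the databases be the vertices of a connected graph $D$ with $N\ge2$ vertices, where edges join neighboring databases. A *black-box mechanism* $\mathcal M_\epsilon$ receives a database $x$ and oracle access to $f:D\to\mathbb R$. It must be $\epsilon$-differentially private for every $f$. That is, for all neighbors $x,y$ and all measurable sets $S$,
$$\Pr[\mathcal M_\epsilon(f,x)\in S]\le e^\epsilon\Pr[\mathcal M_\epsilon(f,y)\in S].$$

Given a filter of stretch $c$, the filter mechanism of [16] outputs $g(x)+Lap(c/\epsilon)$. It is private because $g$ is always $c$-Lipschitz.

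For example, histograms with $k$ types and at most $m$ individuals of each type form a hypergrid. For $c\ge2$, Corollary 1.5 gives a mechanism that answers honest clients with noise $Lap(c/\epsilon)$ after $2^{O(k/c)}\mathrm{poly}(k,\log m)$ evaluations of $f$. The mechanism of [16] has $c=1$ and uses $(\log m)^{O(k)}$ evaluations.

The next theorem shows that filters lose little against any method that handles all values of $\epsilon$.

**Theorem 6.1.** *Suppose that for every $\epsilon\in(0,1]$ there is a black-box mechanism $\mathcal M_\epsilon$ with at most $q$ lookups such that*
$$\Pr\big[|\mathcal M_\epsilon(f,x)-f(x)|\ge c/\epsilon\big]\le1/4$$
*for all Lipschitz $f$ and all $x$. Then $D$ has a deterministic filter of stretch $16c+1$ with $O(q^4\log^8N)$ lookups. For every $\epsilon$ and every Lipschitz $f$, the corresponding filter mechanism outputs $f(x)+Lap((16c+1)/\epsilon)$.*

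*Proof.* For each power of two $\ell$ with $1\le\ell\le2N$, let $\epsilon_\ell=1/(4\ell)$ and
$$f_{x,\ell}(z)=\max\{0,\ 4c\ell-d_D(x,z)\}.$$
Let $W_x(z)$ be the sum, over $\ell$ and both signs, of the probability that $\mathcal M_{\epsilon_\ell}(\pm f_{x,\ell},x)$ looks up $z$. Then $W_x$ has sum $O(q\log N)$.

Given $x\ne y$, choose $\ell$ with $\ell/2<d_D(x,y)\le\ell$, and write $\mathcal M=\mathcal M_{\epsilon_\ell}$. The accuracy assumption gives
$$\Pr[\mathcal M(f_{x,\ell},x)>0]-\Pr[\mathcal M(-f_{y,\ell},y)>0]\ge1/2.$$
For any single function $F$, privacy along a shortest path from $x$ to $y$ gives
$$\Pr[\mathcal M(F,x)>0]-\Pr[\mathcal M(F,y)>0]\le1-e^{-1/4}\le1/4.$$
By Lemma 4.1, the two runs in the first inequality have overlap at least $1/4$.

The functions $f_{x,\ell}$ and $-f_{y,\ell}$ differ only at points $z$ with
$$d_D(x,z)+d_D(z,y)\le8c\ell+d_D(x,y)\le(16c+1)\,d_D(x,y).$$
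Lemma 4.2 now gives $h_{16c+1}(D)=O(q\log^2N)$, and Theorem 1.3 gives the filter. ∎
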